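# Sharp Limits of Robust Slope Estimation in Stochastic Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study examines how far the guarantees of the minimum density power divergence estimator can be strengthened for the slopes of a linear stochastic frontier with bounded inputs. Let a small fraction $\varepsilon$ of the data be contaminated within the input region, and let the tuning parameter satisfy $0<\alpha\le1$. We prove that the worst-case asymptotic bias over normal–truncated normal models, in units of the error standard deviation, has exact order $\varepsilon^{(1+\alpha)/(2+\alpha)}$, whereas median regression attains order $\varepsilon$. The upper bound holds for every correctly specified log-concave model. The matching examples depend on $\varepsilon$ and have little noise and few firms near the frontier. For low-noise normal–truncated normal models with a nonnegative location parameter, we also find, up to constants, the best trade-off between variance and gross error sensitivity and the finite-sample minimax rate.

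## 1 Introduction

Stochastic frontier (SF) models split the gap between observed output and a production frontier into noise and technical inefficiency. The slopes of the frontier measure input elasticities, and they determine the residuals by which firms are ranked. The normal–truncated normal model of Stevenson (1980) is a standard specification, partly because it allows most firms to lie well below the frontier.

Several robust methods have been developed for SF models. Song et al. (2017) (henceforth, SOK) applied the minimum density power divergence (MDPD) estimator of Basu et al. (1998). They proved consistency and asymptotic normality, showed that the influence function is bounded when the inputs are bounded, and found a small efficiency loss in simulations. Later, Wheat et al. (2019) used Student's $t$ noise, Stead et al. (2023) gave conditions for robust maximum likelihood (ML) estimation in terms of influence functions, and Zheng et al. (2024) used trimming. We are not aware of sharp bias bounds at a positive contamination level in this literature.

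A bounded influence function suggests that a fraction $\varepsilon$ of outliers causes a bias of order $\varepsilon$. This study asks whether that conclusion, and the small efficiency loss, hold uniformly over the models of SOK. Neither does. For the slopes of a linear frontier, with all inputs in a bounded region, we prove the following.

1. For $0<\alpha\le1$ and small $\varepsilon$, the worst-case standardized bias over normal–truncated normal models has exact order $\varepsilon^{(1+\alpha)/(2+\alpha)}$. No rule that selects $\alpha$ from an interval $[\alpha_0,1]$, $\alpha_0>0$, improves on order $\varepsilon^{2/3}$.
2. Let $p$ be the density of standardized inefficiency at zero. Over the low-noise models in assumption **A3** below, the smallest efficiency relative to ML has order $p^\alpha$. No regular asymptotically linear estimator has both uniformly positive efficiency and uniformly bounded influence in these models.
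3. In the same models, we obtain the minimax rate for large $n$ and small $\varepsilon$, up to constants. It is attained by a regression quantile whose level may depend on the model, $n$ and $\varepsilon$.

The contamination model is that of Huber (1964). The distinction between influence and maximum bias, and two-point lower bounds for the latter, go back to Donoho and Liu (1988) and He and Simpson (1993); see also Chen et al. (2018). It is also known that a sharp edge of the error density permits fast estimation from clean data. See Chernozhukov (2005) for extreme regression quantiles, and Compton and Valiant (2025) and Compton and Schramm (2026) for symmetric log-concave errors. Our contribution concerns a *low* edge under contamination: the MDPD estimator follows such an edge even when the bulk of the firms gives a much more reliable slope.

Section 2 states the results, Section 3 concludes, and the Appendix contains the proofs.

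## 2 Limits of robust estimation in stochastic frontier models

### 2.1 The model and the MDPD estimator

Consider the model
$$Y=\beta^TX+\xi,\qquad \xi=\beta_0+V-U,\tag{1}$$
where the noise $V$ and the inefficiency $U\ge0$ are independent. Let $f$ be the density of $\xi$ and $P_0$ the law of $(X,Y)$.

As in SOK, [NT] denotes the case $V\sim N(0,\sigma_v^2)$, $U\sim N^+(\mu,\sigma_u^2)$, and [NE] the case of normal $V$ and exponential $U$. In both cases $f$ is log-concave, being a convolution of log-concave densities. We take log-concave densities to be upper semicontinuous and write $\|\cdot\|$ for the Euclidean norm.

**A1.** $X$ is independent of $(V,U)$, $\mathbb EX=0$, $\|X\|\le1$, and $\Sigma=\mathbb E[XX^T]$ is positive definite. The support of $X$ is denoted by $\mathcal X$.

**A2.** The observations $(X_i,Y_i)$, $i\le n$, are i.i.d. from $P=(1-\varepsilon)P_0+\varepsilon Q$, where $Q$ is any distribution on $\mathcal X\times\mathbb R$.

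For a candidate error density $g$ and slope $b$, the population MDPD criterion is
$$M_\alpha(g,b)=\int g^{1+\alpha}(y)\,dy-\Big(1+\frac1\alpha\Big)\int g^\alpha(y-b^Tx)\,dP(x,y).\tag{2}$$
We write $M_\alpha(\theta)$ when $(g,b)$ is given by a parameter $\theta$ of [NT] or [NE], and $\theta_0$ for the true parameter. The MDPD estimator minimizes the empirical version of (2) over a compact set $\Theta$ on which $\sigma_u,\sigma_v>0$. Its slope component is $\hat\beta_{\alpha,n}$.

The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that this holds in both directions. Unless stated otherwise, constants depend only on the law of $X$ and on $\alpha$, or on a given lower bound $\alpha_0>0$ for $\alpha$.

### 2.2 The maximum bias of the MDPD estimator

The first result requires only log-concavity of the error density.

**Theorem 2.1.** *Assume **A1** and **A2**, and let $f$ be log-concave and $0<\alpha\le1$. There are constants $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$, every log-concave density $g$ and every $b$ with $M_\alpha(g,b)\le M_\alpha(f,\beta)$ satisfy*
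$$\|b-\beta\|\le C\,\mathrm{sd}(\xi)\,\varepsilon^{(1+\alpha)/(2+\alpha)}.$$
*In particular, under [NT] or [NE] with $\theta_0\in\Theta$, the same bound holds almost surely for $\limsup_n\|\hat\beta_{\alpha,n}-\beta\|$.*

The next theorem, with $\alpha_0=\alpha_1=\alpha$, shows that the exponent cannot be improved within [NT].

**Theorem 2.2.** *Assume **A1**. Let $0<\alpha_0\le\alpha_1\le1$ and $\kappa=(1+\alpha_1)/(2+\alpha_1)$. There are constants $\varepsilon_0,c,C>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, there is a $\mu>0$ with the following property.*

*Consider [NT] with this $\mu$, with $\sigma_u=1$, and with any sufficiently small $\sigma_v>0$. There are a point mass $Q$ on $\mathcal X\times\mathbb R$ and a parameter $\theta_1$, differing from $\theta_0$ only in $(\beta_0,\beta)$ and by at most $C\varepsilon^\kappa$, such that under **A2***
$$\inf_{\alpha\in[\alpha_0,\alpha_1]}\ \inf\big\{M_\alpha(g,b)-M_\alpha(\theta_1):\ g\text{ log-concave},\ \|b-\beta\|\le c\varepsilon^\kappa\big\}>0.\tag{3}$$
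*Consequently, for every compact $\Theta$ containing $\theta_1$,*
$$\liminf_{n\to\infty}\ \inf_{\alpha\in[\alpha_0,\alpha_1]}\|\hat\beta_{\alpha,n}-\beta\|\ge c\varepsilon^\kappa\quad\text{almost surely.}$$

**Remark 1.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. When $\sigma_u=1$, the density of $U$ at zero is
$$p=\phi(\mu)/\Phi(\mu).$$
In the example, high-performing firms are placed at height $d$ above one end of the frontier. Raising the frontier to cover them gains order $\varepsilon p^\alpha$ in (2) and costs order $dp^{1+\alpha}$, so it pays up to $d\asymp\varepsilon/p$. Tilting the frontier saves a fixed fraction of this cost and damages the fit to the other firms only by order $d^2$. The tilt therefore wins when $\varepsilon$ is below a small multiple of $p^{2+\alpha}$, which gives the exponent.

**Remark 2.** The example has $\mu\asymp\sqrt{\log(1/\varepsilon)}$ and $\mathrm{sd}(\xi)\asymp1$, and it lies in a compact parameter box of the kind used by SOK. It does not conflict with their bounded influence function, which concerns a fixed model and infinitesimal contamination. By contrast, median regression has asymptotic bias $\lesssim\mathrm{sd}(\xi)\,\varepsilon$ uniformly over log-concave $f$ (Proposition 2.3).

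### 2.3 The choice of $\alpha$ and of the divergence

Theorem 2.2 uses one model and one contamination for all $\alpha\in[\alpha_0,\alpha_1]$. It therefore covers any selection rule with values in that interval, even one that knows $\beta$. The worst-case bias is at least of order $\varepsilon^{2/3}$ on $[\alpha_0,1]$, and at least of order $\varepsilon^{7/12}$ on the interval $[0.1,0.4]$ recommended by SOK. By (3), a larger log-concave working family does not help.

One might instead change the divergence. Let $B$ be strictly convex and continuously differentiable on $[0,\infty)$, with $B(0)=B'(0)=0$, and put $A(t)=tB'(t)-B(t)$. The associated Bregman criterion is
$$M_B(g,b)=\int A(g(y))\,dy-\int B'\big(g(y-b^Tx)\big)\,dP(x,y).$$
The choice $B(t)=t^{1+\alpha}/\alpha$ gives (2). No criterion of this form has a bias that is uniformly of order $\varepsilon$.

**Proposition 2.1.** *Assume **A1**, and fix $B$ as above, $m\ge1$ and $K>0$. There is a $\mu>0$ such that the following holds in [NT] with $\sigma_u=1$, for all sufficiently small $\varepsilon>0$ and then all sufficiently small $\sigma_v>0$. For some point mass $Q$ in **A2** and some $\theta_1$ differing from $\theta_0$ only in $(\beta_0,\beta)$,*
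$$M_B(\theta_1)<\inf\big\{M_B(g,b):\ g\text{ log-concave},\ g\le m,\ \|b-\beta\|\le K\varepsilon\big\}.$$

### 2.4 Efficiency and the influence function

We now consider the following low-noise models. The condition $\sigma_u=1$ only fixes the unit of measurement.

**A3.** The model is [NT] with $\sigma_u=1$, $\mu\ge0$ and $\lambda:=\sigma_u/\sigma_v\ge1+\mu$.

Put $s=-f'/f$ and $I_c=\int f^{1+c}s^2$. Since $\mathbb EX=0$, the two matrices in the sandwich covariance of SOK are block diagonal between $\beta$ and the other parameters. The influence function of the MDPD slope at $P_0$ is therefore
$$\psi_\alpha(x,y)=\Sigma^{-1}x\,\frac{(f^\alpha s)(y-\beta^Tx)}{I_\alpha},\tag{4}$$
and its asymptotic covariance is $\Sigma^{-1}I_{2\alpha}/I_\alpha^2$. The case $\alpha=0$ is ML.

For an influence function $\psi$, let $v(\psi)=\int\|\psi\|^2dP_0$ be the total asymptotic variance, and let $\gamma(\psi)=\sup_{\mathcal X\times\mathbb R}\|\psi\|$ be the gross error sensitivity.

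**Theorem 2.3.** *Assume **A1** and **A3**, and let $0<\alpha\le1$. Then*
$$v(\psi_0)\asymp\frac1{1+\lambda p},\qquad v(\psi_\alpha)\asymp\frac{1+\lambda p^{1+2\alpha}}{(1+\lambda p^{1+\alpha})^2},\qquad \gamma(\psi_\alpha)\asymp\frac{1+\lambda p^\alpha}{1+\lambda p^{1+\alpha}}.$$
*The relative efficiency satisfies $\inf_{\lambda\ge1+\mu}v(\psi_0)/v(\psi_\alpha)\asymp p^\alpha$, and this order is attained at $\lambda=p^{-1-\alpha}$.*

For comparison, let $\tilde\beta_q$ be the slope of a regression quantile (Koenker and Bassett, 1978), obtained by minimizing
$$\sum_{i=1}^n\rho_q(Y_i-b_0-b^TX_i),\qquad \rho_q(u)=\max(u,0)-qu.$$
Define $y_q$ by $P_0(\xi>y_q)=q$. The influence function of $\tilde\beta_q$ is
$$\tilde\psi_q(x,y)=\Sigma^{-1}x\,\big(1\{y-\beta^Tx>y_q\}-q\big)/f(y_q).$$
We use median regression, $q=1/2$, and the level $q_0=P_0(V>U)$, which corresponds to the frontier itself.

The influence function of every regular asymptotically linear estimator of $\beta$ satisfies
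$$\int\psi(x,y)\,x^Ts(y-\beta^Tx)\,dP_0=\mathrm{Id}\tag{5}$$
(see van der Vaart, 1998, Chapter 25).

**Proposition 2.2.** *Assume **A1** and **A3**. Every $\psi$ satisfying (5) obeys*
$$\gamma(\psi)\gtrsim1,\qquad v(\psi)\gtrsim\frac1{1+\lambda p},\qquad \sqrt{v(\psi)}+p\,\gamma(\psi)\gtrsim1.$$
*Conversely, $v(\tilde\psi_{1/2})\lesssim1$ and $\gamma(\tilde\psi_{1/2})\lesssim1$, while $v(\tilde\psi_{q_0})\lesssim1/(\lambda p)$ and $\gamma(\tilde\psi_{q_0})\lesssim1/p$.*

Thus, up to constants, every such estimator is matched or improved in both criteria by one of two regression quantiles. When $p\to0$ and $\lambda p\to\infty$, bounded sensitivity forces the efficiency to zero. At $\lambda=p^{-1-\alpha}$, the MDPD estimator combines the larger variance of the two quantiles with the larger sensitivity, as Table 1 shows.

**Table 1.** Orders of magnitude at $\lambda=p^{-1-\alpha}$.

| Estimator | Variance | Gross error sensitivity |
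|---|---|---|
| ML | $p^\alpha$ | $\infty$ |
| MDPD | $1$ | $1/p$ |
| Median regression | $1$ | $1$ |
| Regression quantile at $q_0$ | $p^\alpha$ | $1/p$ |

**Remark 3.** In the half-normal case, $p=\sqrt{2/\pi}$. Theorem 2.3 then gives efficiency bounded away from zero and bounded sensitivity for all $\lambda\ge1$. This agrees with the simulations of SOK, which use half-normal inefficiency.

### 2.5 The optimal rate over all estimators

We finally drop regularity and consider finite samples. Constants in this subsection depend only on the law of $X$.

**Proposition 2.3.** *Assume **A1** and **A2**, and let $f$ be log-concave. There are constants $K,C$ such that, if $K(\varepsilon+1/n)\le q\le1/2$, then with probability at least $0.9$,*
$$\|\tilde\beta_q-\beta\|\le C\,\frac{\varepsilon+\sqrt{q/n}}{f(y_q)}.$$
*For $q=1/2$, the right side is $\lesssim\mathrm{sd}(\xi)(\varepsilon+n^{-1/2})$.*

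**Theorem 2.4.** *Assume **A1**–**A3** and $K(\varepsilon+1/n)\le1/2$, with $K$ as in Proposition 2.3. Put*
$$R=\min\Big\{\varepsilon+\frac1{\sqrt n},\ \ \frac{\varepsilon+1/n}{p}+\frac1{\sqrt{n\lambda p}}\Big\}.$$

*(i) For every estimator $\hat\beta$, even one that knows $f$ and $\varepsilon$, there are $\beta$ and $Q$ under which $\|\hat\beta-\beta\|\gtrsim R$ with probability at least $1/4$.*

*(ii) Take $q=1/2$ if the first entry gives the minimum, and $q=\max\{q_0,K(\varepsilon+1/n)\}$ otherwise. For all $\beta$ and $Q$, we have $\|\tilde\beta_q-\beta\|\lesssim R$ with probability at least $0.9$.*

**Remark 4.** Median regression needs no tuning and is rate-optimal whenever $\varepsilon\ge p/\sqrt n$ or $\lambda p\le1$. Letting $n\to\infty$ shows that the optimal bias in the models of Theorem 2.2 has order $\varepsilon$.

**Remark 5.** The general lower bound of Chen et al. (2018) is the larger of the clean-data rate and a contamination bias. Here that form can miss the true rate by a power of $n$. For $\varepsilon=n^{-3/4}$, $p=n^{-1/4}$ and $\lambda\ge n$, both quantities have order $n^{-3/4}$, but $R\asymp n^{-1/2}$.

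## 3 Conclusion

For a linear frontier with bounded inputs and $0<\alpha\le1$, the best uniform bias guarantee for the MDPD slopes in the normal–truncated normal family has order $\varepsilon^{(1+\alpha)/(2+\alpha)}$. Median regression avoids this loss. The conflict between efficiency and bounded influence in low-noise models, on the other hand, affects all regular asymptotically linear estimators.

Our results concern the slopes and do not address the level of the frontier. The constants are not optimized, and the quantile level in Theorem 2.4(ii) is not chosen from the data.

## 4 Appendix

Replacing $Y$ by $Y-\beta_0-\beta^TX$, we take $\beta_0=0$ and $\beta=0$, except when two slopes are compared. We use the elementary bound $\sup f\ge1/(\sqrt{12}\,\mathrm{sd}(\xi))$. In [NT] with $\sigma_u=1$, $\sigma_v\le1$ and $\mu\ge0$, we have $\mathrm{Var}(\xi)\le2$ and $f\le2\phi(0)$, so $1/5\le\sup f\le1$.

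Put $a=(1+\alpha)/2$ and
$$D(u,v)=v^{1+\alpha}-\Big(1+\frac1\alpha\Big)uv^\alpha+\frac1\alpha u^{1+\alpha},\qquad u,v\ge0.$$
Uniformly in $\alpha\in[\alpha_0,1]$,
$$D(u,v)\asymp(u^a-v^a)^2.\tag{6}$$
Indeed, both sides are homogeneous of degree $1+\alpha$, and their ratio extends to a positive continuous function on $\{u+v=1\}\times[\alpha_0,1]$. Up to a term free of $(g,b)$, the criterion (2) equals
$$L(g,b)=\mathbb E\int D\big((1-\varepsilon)f(y),\,g(y-b^TX)\big)\,dy-\Big(1+\frac1\alpha\Big)\varepsilon\int g^\alpha(y-b^Tx)\,dQ.\tag{7}$$

**Lemma 4.1.** *Let $g$ be a log-concave density with maximum $m$, and let $\alpha\in[\alpha_0,1]$.*

*(i) The interval $\{g\ge m/e\}$ has length at least $1/(2m)$.*

*(ii) There is a constant $C_1\ge1$ such that, if $\sup f\le1$ and $\varepsilon$ is sufficiently small, then $M_\alpha(g,b)\le2$ implies $m\le C_1$.*

*(iii) If $m\le C_1$, $0<\delta\le1/(5C_1)$ and $|y-y'|\le\delta$, then $v=g^a$ satisfies*
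$$|v(y)-v(y')|\lesssim\delta+\delta^{-1/2}\|v-v(\cdot+\delta)\|_2.$$

*Proof.* (i) Let $l$ be the length. By log-concavity, $\{g\ge me^{-t}\}$ has length at most $l\max(1,t)$. Hence $1\le ml\int_0^\infty e^{-t}\max(1,t)\,dt\le2ml$.

(ii) Part (i) gives $\int g^{1+\alpha}\ge m^\alpha/(2e^2)$. Jensen's inequality gives $\int f(y)g^\alpha(y-t)\,dy\le1$ for every $t$. Thus
$$M_\alpha(g,b)\ge\frac{m^\alpha}{2e^2}-\Big(1+\frac1\alpha\Big)(1+\varepsilon m^\alpha),$$
which proves the claim.

(iii) By symmetry, suppose that $v(y)>v(y')$ and $y<y'$. Unimodality gives $v\le v(y')$ on $[y',\infty)$. By (i), there is a point $k$ with $|k-y|\ge1/(5C_1)$ and $v(k)\ge v(y)/e$. Let $J$ be the interval of length $\delta$ that starts at $y$ and points toward $k$. Log-concavity gives $v\ge v(y)e^{-5C_1\delta}\ge v(y)-C\delta$ on $J$. Since $J+2\delta\subset[y',\infty)$,
$$\delta^{1/2}\{v(y)-v(y')-C\delta\}\le\|v-v(\cdot+2\delta)\|_2\le2\|v-v(\cdot+\delta)\|_2.\qquad\Box$$

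**Proof of Theorem 2.1.** Rescale $Y$ so that $\sup f=1$. It suffices to prove that $r:=\|b\|\lesssim\varepsilon^{(1+\alpha)/(2+\alpha)}$, and we may assume $r>0$. Since $M_\alpha(f,0)\le1$, Lemma 4.1(ii) gives $\sup g\le C_1$.

Put $u=f^a$, $v=g^a$ and
$$\mathcal E=\mathbb E\|u-v(\cdot-b^TX)\|_2^2,\qquad H=\sup_{x\in\mathcal X,\ y}|g^\alpha(y-b^Tx)-f^\alpha(y)|.$$
From (6) and $L(g,b)\le L(f,0)$, we obtain
$$\mathcal E\lesssim\varepsilon^2+\varepsilon H\lesssim\varepsilon.\tag{8}$$

Let $T,T'$ be independent copies of $b^TX$. We have $|T|\le r$ and $\mathbb E(T-T')^2\gtrsim r^2$, so $|T-T'|\ge cr$ with probability at least some constant $c>0$. By Markov's inequality, there are $t,t'\in[-r,r]$ with $\delta:=|t-t'|\asymp r$ and
$$\|u-v(\cdot-t)\|_2^2+\|u-v(\cdot-t')\|_2^2\lesssim\mathcal E.\tag{9}$$
The triangle inequality then yields
$$\|u-u(\cdot+\delta)\|_2^2+\|v-v(\cdot+\delta)\|_2^2\lesssim\mathcal E.\tag{10}$$

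The interval $\{f\ge1/e\}$ has length at least $1/2$, and it lies in the interval $\{f>e^{-2}\}$, whose length is less than $8$. Hence $\|u-u(\cdot+j\delta)\|_2\gtrsim1$ for $j=\lceil8/\delta\rceil$. By (10) and telescoping, $\min(\delta,1)^2\lesssim\mathcal E$. For small $\varepsilon$, (8) now gives
$$r^2\lesssim\mathcal E\lesssim\varepsilon.\tag{11}$$

We next sharpen the bound on $H$. By Lemma 4.1(iii), (10) and (11), each of $u$ and $v$ oscillates by at most $C\sqrt{\mathcal E/r}$ on any interval of length $4r$. By (9), every interval of length $r$ contains a point $y^*$ with $|u(y^*)-v(y^*-t)|\lesssim\sqrt{\mathcal E/r}$. Therefore
$$|v(y-b^Tx)-u(y)|\lesssim\sqrt{\mathcal E/r}\qquad\text{for all }x\in\mathcal X,\ y\in\mathbb R.$$
Since $\alpha/a\le1$, it follows that $H\lesssim(\mathcal E/r)^{\alpha/(1+\alpha)}$.

Substituting in (8), we find that either $\mathcal E\lesssim\varepsilon^2$ or $\mathcal E\lesssim\varepsilon^{1+\alpha}r^{-\alpha}$. By (11), either $r\lesssim\varepsilon$ or $r^{2+\alpha}\lesssim\varepsilon^{1+\alpha}$. This proves the bound.

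Finally, the summands of the empirical criterion are bounded and continuous in $(\theta,\alpha)\in\Theta\times[\alpha_0,1]$. The criterion thus converges uniformly almost surely (Ferguson, 1996, Chapter 16). Every limit point of the estimator minimizes $M_\alpha$ over $\Theta$, which gives the last assertion. $\Box$

**Proof of Theorem 2.2.** Let $\ell(x)$ be the increasing affine function of the first coordinate whose minimum and maximum on $\mathcal X$ are $0$ and $1$. Choose $x_0\in\mathcal X$ with $\ell(x_0)=1$, and define $\omega\in(0,1/4)$ by $\mathbb E\ell(X)=1-4\omega$.

Let $c_0$ be a sufficiently small constant and let $\varepsilon\le c_0^4$. Choose $\mu$ so that $\varepsilon=c_0p^{2+\alpha_1}$. Then $p\le c_0$, $\mu\ge1$, and $\varepsilon\le c_0p^{2+\alpha}$ for all $\alpha\le\alpha_1$. Put
$$d=\frac{\varepsilon}{(1-\omega)p}\asymp\varepsilon^\kappa,$$
so that $\varepsilon\le d\le1$. Let $Q$ be the point mass at $(x_0,d)$. Let $\theta_1$ be obtained from $\theta_0$ by raising the frontier by the affine function
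$$t(x)=d\{\ell(x)+\omega\}\in(0,2d].$$

We first set $\sigma_v=0$. The error density is then
$$f_0(y)=\frac{\phi(y+\mu)}{\Phi(\mu)}\,1\{y\le0\},$$
and we write $L_0$ for (7) with $f=f_0$.

*Step 1: candidates with nearly correct slopes.* We claim that
$$L_0(g,b)\ge-\varepsilon p^\alpha/\alpha\quad\text{if $g$ is log-concave, }\sup g\le C_1\text{ and }\|b\|\le\omega d/2.\tag{12}$$
We may assume $L_0(g,b)<0$, so the first term of (7) is $\lesssim\varepsilon$. On $[-\mu-2,-\mu-1]$, we have $(1-\varepsilon)f_0\ge\phi(2)/2$. For small $\varepsilon$, there must therefore be a point $y_1\le-1+\|b\|\le-\|b\|$ with $g(y_1)\ge c_1:=\phi(2)/4$.

Let $h=g(d-b^Tx_0)$ be the fitted density at the outlier. For $x\in\mathcal X$ and $0<y\le(1-\omega)d$,
$$y_1\le y-b^Tx\le d-b^Tx_0,$$
so unimodality gives $g(y-b^Tx)\ge\min(c_1,h)$. This range of $y$ has length $\varepsilon/p$, and $f_0$ vanishes on it. Since $D\ge0$ and $D(0,v)=v^{1+\alpha}$,
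$$L_0(g,b)\ge\frac\varepsilon p\min(c_1,h)^{1+\alpha}-\Big(1+\frac1\alpha\Big)\varepsilon h^\alpha.\tag{13}$$
If $h>c_1$, the right side is nonnegative, because $h\le C_1$ and $p\le c_0$. Otherwise it equals $\varepsilon\{h^{1+\alpha}/p-(1+1/\alpha)h^\alpha\}$. This expression is minimized at $h=p$, with value $-\varepsilon p^\alpha/\alpha$. Hence (12) holds.

*Step 2: the tilted frontier.* The conditional density under $\theta_1$ is $f_0(y-t(x))$. At the outlier it equals $f_0(-\omega d)\ge p$.

By (6), the region $y\le0$ contributes at most
$$C\big\{\varepsilon^2+\|\phi^a-\phi^a(\cdot-t(x))\|_2^2\big\}\lesssim d^2$$
to the first integral in (7). Since $f_0$ is Lipschitz on $(-\infty,0]$ with constant $1/2$, the region $0<y\le t(x)$ contributes at most $t(x)p^{1+\alpha}+Cd^2$. The remaining region contributes zero. Thus
$$L_0(\theta_1)\le(1-3\omega)d\,p^{1+\alpha}+Cd^2-\Big(1+\frac1\alpha\Big)\varepsilon p^\alpha.$$
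The first term is at most $(1-2\omega)\varepsilon p^\alpha$. Also, $d^2\lesssim\varepsilon^2/p^2\le c_0\varepsilon p^\alpha$. For small $c_0$, it follows that
$$L_0(\theta_1)\le-\varepsilon p^\alpha/\alpha-\omega\varepsilon p^\alpha.\tag{14}$$

*Step 3: positive noise.* As $\sigma_v\to0$, we have $\|f-f_0\|_1\to0$ and $f(-\omega d)\to f_0(-\omega d)$. For any $g\le C_1$, replacing $f_0$ by $f$ in $P$ changes $M_\alpha(g,b)$ by at most $C\|f-f_0\|_1$.

At $\theta_1$, the candidate density changes as well. The resulting change in the criterion also tends to zero, because
$$\Big|\int(f^{1+\alpha}-f_0^{1+\alpha})\Big|\le2\|f-f_0\|_1,\qquad \int f_0(y)\,|f^\alpha-f_0^\alpha|(y-t)\,dy\le\|f-f_0\|_1^\alpha.$$
These convergences are uniform in $\alpha\in[\alpha_0,\alpha_1]$. The gap between (12) and (14) is at least $\omega\varepsilon p$, so half of it survives for small $\sigma_v$.

If $\sup g>C_1$, Lemma 4.1(ii) gives $M_\alpha(g,b)>2$, while $M_\alpha(\theta_1)\le1$. This proves (3). The uniform convergence used in Theorem 2.1 gives the assertion about the estimator. $\Box$

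**Proof of Proposition 2.1.** Now put $D(u,v)=B(u)+A(v)-uB'(v)$. This function is continuous and nonnegative, and it vanishes only when $u=v$. Moreover, $D(0,v)=A(v)$ is increasing. Formula (7) holds with last term $-\varepsilon\int B'(g)\,dQ$.

Fix $\mu\ge1$ so large that $\omega/(2p)\ge K$ and $A(c_1)/p\ge B'(m)$. Define $d$, $Q$ and $\theta_1$ as before, and let $\varepsilon\to0$ with $\mu$ fixed.

For $g\le m$ and $\|b\|\le K\varepsilon\le\omega d/2$, the argument for (13) shows that either $L_0(g,b)\ge0$ or
$$L_0(g,b)\ge\frac\varepsilon p\{A(h)-pB'(h)\}=\frac\varepsilon p\{D(p,h)-B(p)\}\ge-\frac{\varepsilon B(p)}p.$$

For $\theta_1$, use $D(u,v)\le(u-v)\{B'(u)-B'(v)\}$ on $y\le0$. There the two arguments differ by $O(\varepsilon)$ in both $L_1$ and the supremum norm. By uniform continuity of $B'$ on $[0,1]$, this region contributes $o(\varepsilon)$. Hence
$$L_0(\theta_1)\le(1-2\omega)\frac{\varepsilon A(p)}p-\varepsilon B'(p)+o(\varepsilon)=-\frac{\varepsilon B(p)}p-\frac{2\omega\varepsilon A(p)}p+o(\varepsilon).$$
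Since $A(p)>0$, there is a positive gap for small $\varepsilon$.

The gap survives for small $\sigma_v$. Indeed, replacing $f_0$ by $f$ in $P$ changes the criterion by at most $B'(m)\|f-f_0\|_1$. The value at $\theta_1$ converges by generalized dominated convergence, since $f\to f_0$ in $L_1$ and at every $y\ne0$, and $0\le A(t)\le tB'(1)$ on $[0,1]$. $\Box$

**Lemma 4.2.** *Under **A3**, for $0\le c\le2$ and $0<\alpha\le1$,*
$$I_c\asymp1+\lambda p^{1+c},\qquad \sup f^\alpha|s|\asymp1+\lambda p^\alpha,\qquad f(0)\gtrsim p,\qquad q_0\lesssim p/\lambda.$$
*Moreover, $s=s_1+s_2$ with $\int s_1^2f\le2$ and $\int|s_2|f\le p$.*

*Proof.* Put $\sigma^2=1+\lambda^{-2}\in(1,2]$, $\zeta=\phi/\Phi$, and
$$z=\frac{y+\mu}\sigma,\qquad w_0=\frac\mu{\sigma\lambda}\in[0,1],\qquad w=w_0-\frac{\lambda y}\sigma.$$
The density and its score are
$$f(y)=\frac{\phi(z)\Phi(w)}{\sigma\Phi(\mu)},\qquad s(y)=\frac z\sigma+\frac{\lambda\zeta(w)}\sigma=:s_1(y)+s_2(y).$$
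Since $f\le2\phi(z)/\sigma$, we have $\int s_1^2f\le2$ and $\sup f^\alpha|s_1|\lesssim1$. The identity $z^2+w^2=\mu^2+\lambda^2y^2$ gives $s_2f=p\lambda\phi(\lambda y)/\sigma^2$, whose integral is at most $p$.

Next,
$$\phi(z)=\phi(\mu)\exp\Big\{w_0w-\frac{w_0^2}2-\frac{(w_0-w)^2}{2\lambda^2}\Big\}.$$
Hence $f\lesssim p\,e^{|w|}\Phi(w)$ everywhere, and $f\asymp p$ for $|w|\le1$. In particular, $f(0)\gtrsim p$. Since $|dy|=\sigma|dw|/\lambda$, integration over $w<w_0$ gives $q_0\lesssim p/\lambda$.

The upper bounds on $I_c$ and $\sup f^\alpha|s|$ follow from the same estimate of $f$, because
$$\int e^{3|w|}\Phi(w)\zeta^2(w)\,dw<\infty,\qquad \sup_we^{|w|}\Phi^\alpha(w)\zeta(w)<\infty.$$

For $w\in[-1,0]$, we have $z\ge0$, $s\gtrsim\lambda$ and $f\asymp p$. This gives the lower bounds $\lambda p^{1+c}$ and $\lambda p^\alpha$. Finally, unimodality gives $\int f^c|f'|=2(\sup f)^{1+c}/(1+c)\gtrsim1$. Therefore $I_c\ge(\int f^{c/2}|f'|)^2\gtrsim1$ and $\sup f^\alpha|s|\ge\int f^\alpha|f'|\gtrsim1$. $\Box$

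**Proof of Theorem 2.3.** The three orders follow from (4) and Lemma 4.2. With $t=\lambda p^{1+\alpha}$, the relative efficiency has order
$$\frac{(1+t)^2}{(1+tp^{-\alpha})(1+tp^\alpha)}.$$
This is at least $p^\alpha$, and it is at most $4p^\alpha$ at $t=1$. The value $\lambda=p^{-1-\alpha}$ satisfies **A3**, since $1/p=\Phi(\mu)/\phi(\mu)$ exceeds $1$ at $\mu=0$ and has derivative at least $1$ for $\mu\ge0$. $\Box$

**Proof of Proposition 2.2.** By (5) and $\|X\|\le1$, we have $1\le\int\|\psi\|\,|s|\,dP_0$. The right side is bounded by each of
$$2\gamma(\psi)\sup f,\qquad \sqrt{v(\psi)I_0},\qquad \sqrt{2v(\psi)}+p\,\gamma(\psi),$$
where the last bound uses $s=s_1+s_2$. Lemma 4.2 now gives the three lower bounds.

For log-concave $f$, the function $G(q)=f(y_q)$ is nonnegative and concave on $(0,1)$, since its derivative is $s(y_q)$ almost everywhere. Consequently,
$$G(q)/q\ \text{ is nonincreasing},\qquad G(q)/(1-q)\ \text{ is nondecreasing}.\tag{15}$$
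In particular, $f(y_{1/2})\ge\frac12\sup f$, which gives the bounds for $\tilde\psi_{1/2}$. The bounds for $\tilde\psi_{q_0}$ follow from $y_{q_0}=0$, $f(0)\gtrsim p$ and $q_0\lesssim p/\lambda$. $\Box$

**Proof of Proposition 2.3.** Write $G=f(y_q)$. By (15), $f$ lies in $[G/2,3G/2]$ between $y_{3q/2}$ and $y_{q/2}$, and hence whenever $|y-y_q|\le q/(3G)$. Put
$$r=C_2(\varepsilon+\sqrt{q/n})/G.$$
We choose $C_2$ below, and then take $K$ so large that $\sqrt2\,r\le q/(3G)$.

Let $Z=(1,X^T)^T$ and $u=\xi-y_q$. The identity of Knight (1998) reads
$$\rho_q(u-t)-\rho_q(u)=-t\,(1\{u>0\}-q)+\Lambda(u,t),\qquad \Lambda(u,t)=\int_0^t\big(1\{u\le z\}-1\{u\le0\}\big)\,dz.$$
We apply it with $t=h^TZ$ and $\|h\|=r$, first to a clean sample.

The linear term has mean zero. The supremum over $h$ of the absolute value of its sample average has expectation $\lesssim r\sqrt{q/n}$. The remainder satisfies
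$$\mathbb E\Lambda(u,h^TZ)\ge\frac G4\,\mathbb E(h^TZ)^2\gtrsim Gr^2.$$
The function $\Lambda(u,\cdot)$ is $1$-Lipschitz and vanishes at zero. It vanishes on all of $[-\sqrt2r,\sqrt2r]$ unless $|u|\le\sqrt2r$, an event of probability at most $q$. Let $\eta_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected uniform deviation of the sample average of $\Lambda$ from its mean by
$$4r\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\eta_iZ_i1\{|u_i|\le\sqrt2r\}\Big\|\lesssim r\sqrt{q/n}.$$

The contaminated sample is obtained by replacing $N\sim\mathrm{Bin}(n,\varepsilon)$ clean observations. Since $\rho_q$ is $1$-Lipschitz and all inputs lie in $\mathcal X$, this changes the increment of the averaged objective by at most $2\sqrt2\,rN/n$.

On the whole sphere $\|h\|=r$, that increment is therefore at least $cGr^2-rW$. Here $W\ge0$ and $\mathbb EW\lesssim\varepsilon+\sqrt{q/n}$, with constants free of $C_2$. For large $C_2$, Markov's inequality makes the increment positive with probability at least $0.9$. By convexity, every minimizer then lies inside the sphere.

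The last assertion follows from $f(y_{1/2})\ge\frac12\sup f\gtrsim1/\mathrm{sd}(\xi)$. $\Box$

**Lemma 4.3.** *Let $g_0,g_1$ be densities and $S\subset\mathbb R$ a Borel set. There are densities $\bar g_i\ge(1-\varepsilon)g_i$, $i=0,1$, such that*
$$\int(\sqrt{\bar g_0}-\sqrt{\bar g_1})^2\le\int_S(\sqrt{g_0}-\sqrt{g_1})^2+\Big(\int_{S^c}|g_0-g_1|-\varepsilon\Big)_+.$$

*Proof.* Put $\eta=\int_{S^c}|g_0-g_1|$ and $\pi=\min(1,\varepsilon/\eta)$, with $\pi=1$ if $\eta=0$. Define
$$g_i^*=g_i+\pi\,(g_{1-i}-g_i)_+1_{S^c}.$$
These functions equal $g_i$ on $S$, and their $L_1$ distance on $S^c$ is $(\eta-\varepsilon)_+$. They therefore satisfy the displayed bound. Their integrals lie in $[1,1+\varepsilon]$, so the normalized versions $\bar g_i$ are at least $(1-\varepsilon)g_i$. Normalization projects $\sqrt{g_i^*}$ onto the unit ball of $L_2$, which cannot increase distances. $\Box$

**Proof of Theorem 2.4.** (i) We have $R\lesssim d_1+d_2+d_3$, where
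$$d_1=\varepsilon,\qquad d_2=\{n(1+\lambda p)\}^{-1/2},\qquad d_3=\min\{n^{-1/2},(\varepsilon+1/n)/p\}.$$
Fix $j$ and a small constant $c$, and compare $\beta=0$ with $\beta=(cd_j,0,\dots,0)^T$. Given $X=x$, the two densities differ by a shift $t$ with $|t|\le cd_j$. We apply Lemma 4.3 for each $x$.

- For $j=1$, take $S=\emptyset$. Since $\|f-f(\cdot-t)\|_1\le2|t|\le\varepsilon$, the bound in the lemma is zero.
- For $j=2$, take $S=\mathbb R$. The bound is at most $t^2I_0/4\lesssim c^2/n$, by Lemma 4.2.
- For $j=3$, apply the lemma to the noise-free densities $f_0$ and $f_0(\cdot-t)$, with $S=(-\infty,\min(0,t)]$. The integral over $S$ is at most $t^2/2$. The integral over $S^c$ equals $\int_{-|t|}^0f_0\le p|t|+t^2/4$. The bound is thus at most $(c^2+c)/n$. Convolution with the noise density preserves the inequalities $\bar g_i\ge(1-\varepsilon)g_i$ and does not increase the Hellinger distance.

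In each case the construction is measurable in $x$. Keeping the law of $X$ unchanged, we obtain two distributions satisfying **A2**, one for each slope. For small $c$, their squared Hellinger distance, normalized as in Lemma 4.3, is at most $1/(4n)$. Their $n$-fold products then have total variation distance at most $1/2$. Under one of them, any estimator errs by at least $cd_j/2$ with probability at least $1/4$. Taking the largest $d_j$ proves (i).

(ii) For $q=1/2$, apply Proposition 2.3. For the other choice, $q_0\le q\le1/2$, so (15) and Lemma 4.2 give $f(y_q)\ge f(0)/2\gtrsim p$ and $q\lesssim p/\lambda+\varepsilon+1/n$. Hence
$$\frac{\varepsilon+\sqrt{q/n}}{f(y_q)}\lesssim\frac{\varepsilon+1/n}p+\frac1{\sqrt{n\lambda p}},$$
and Proposition 2.3 completes the proof. $\Box$
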